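# Capacity within a universal gap for multi-user SIMO multiple access channels in cognitive radio networks with sure interference limits

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, the Gaussian single-input multiple-output multiple access channel (SIMO-MAC) is studied under *sure* interference limits, which must hold for every choice of messages and not only on average. Each user has one antenna, the channels are fixed and known, there is no feedback, and there are finitely many quadratic limits. The main results are: (i) an explicit region is achievable by layered Gaussian codebooks, and it contains the whole capacity region once the thresholds are multiplied by 20 (about 13 dB), for any numbers of users, antennas and limits; (ii) with $m$ receive antennas, the usual average-interference formula overstates the sum capacity by a factor whose worst case is of order exactly $\sqrt m$; and (iii) for some absolute constant $\varepsilon_0>0$, no algorithm approximates the sum capacity of all such channels within a factor $1+\varepsilon_0$. The channels used in (iii) have unboundedly many users and antennas, and their noise is colored by primary users.

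**Keywords:** Channel capacity, Multiple access channel (MAC), Cognitive radio (CR), Interference temperature, Weighted sum-rate, Rate splitting, Gaussian width, Uncomputability

## 1 Introduction

In a cognitive radio (CR) network with concurrent access, secondary users (SUs) may share the band of the primary users (PUs) as long as their interference stays below a threshold. The basic design question is how much rate the SUs can obtain while the PUs remain protected.

Gastpar [1] studied capacity under constraints on received power. For the multi-antenna uplink, the sum-rate and weighted sum-rate problems were treated in [2,3], and fading was treated in [4]. He, Zhao and Lu [5] gave an iterative water-filling algorithm for a base station (BS) shared by SUs and PUs, with the aim of fully ensuring the quality of service of the PUs. These studies constrain the interference averaged over the codebooks. Independence of the users then removes all cross terms, and the weighted sum-rate is the value of a convex program.

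A transmit power constraint is normally imposed on every codeword. Its counterpart for interference is a limit imposed on every tuple of codewords, which we call a *sure* limit. Equivalently, the average limit must hold for every joint distribution of the messages, so that protection does not depend on the traffic. For transmit power, the two conventions give the same capacity. For interference they do not, because exponentially large codebooks can contain tuples that add almost coherently.

In this article, the capacity region under sure limits is determined within a universal gap. To our knowledge, it has not been characterized before. Compared with [1–5], the main differences are:

(i) The interference constraint acquires a second term, which depends on the rates as well as the powers. With this term, layered Gaussian coding is optimal within a factor 20 in the thresholds. Its weighted sum-rate is optimal within a factor 6.33, and also within 4.33 bits per receive antenna when the largest weight is one (Theorem 4.1).

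(ii) The extra term cannot be neglected. Even with white noise, the formula of [5] can overstate the sum capacity by a factor of order $\sqrt m$, and this order is the worst possible (Theorem 5.1).

(iii) Some gap is unavoidable. A finite convex program approximates the weighted sum capacity within a constant factor, but no algorithm approximates it arbitrarily well on all channels (Proposition 5.1 and Theorem 5.2).

Several tools come from earlier work. Rate splitting is due to Rimoldi and Urbanke [6], and the polymatroid view of the MAC is developed in [7]. We use the relation between mutual information and minimum mean-square error (MMSE) [8]. The bound of the area under the MMSE curve by the Gaussian width is taken from Zadik [9]; see also [10]. Decomposing a distribution by revealing a noisy copy is the idea behind stochastic localization [11]. The new step in the converse is to convert the MMSE curve of an arbitrary codebook into a list of Gaussian layers, one list serving all rate constraints and all limits at once.

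Result (iii) rests on MIP\*=RE [12], in the form proved for graph coloring by Culf and Mastel [13]. The closest earlier result is [14], which uses nonlocal games to prove uncomputability for Gaussian interference channels. Here a single receiver decodes every SU, and the difficulty comes entirely from the limit.

Section 2 describes the model and the layered region. Section 3 develops layered coding, and Section 4 proves that it is nearly optimal. Section 5 presents examples and the complexity analysis.

The following notation is used. Logarithms are natural. The superscripts $T$ and $\dagger$ denote transpose and conjugate transpose, and $\|\cdot\|_F$ is the Frobenius norm. For a vector $R$ and an index set $U$, we write $R(U)=\sum_{k\in U}R_k$. For a $d\times d$ matrix, $\tau(A)=\mathrm{Tr}(A)/d$ and $\|A\|_2^2=\tau(A^\dagger A)$. Throughout,
$$c=\frac{e}{e-1}\approx1.582 .$$

## 2 SIMO-MAC under sure limits and its weighted sum-rate

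There are $K$ single-antenna SUs and one BS with $m$ antennas. User $k$ has channel $h_k\in\mathbb C^m\setminus\{0\}$ and sends $x_k\in\mathbb C^n$. The BS receives the $m\times n$ matrix
$$Y=\sum_{k=1}^K h_kx_k^T+Y_0. \tag{1}$$
The columns of $Y_0$ are independent $\mathcal{CN}(0,C_0)$ vectors, with $C_0\succ0$. As in [5], they account for thermal noise and the PU signals. Put $u_k=C_0^{-1/2}h_k$.

There are $J$ limits. Limit $j$ is specified by vectors $b_{j1},\dots,b_{jK}$ of a common dimension and a threshold $P_j>0$:
$$Q_j(x_1,\dots,x_K):=\Big\|\sum_k b_{jk}x_k^T\Big\|_F^2\le nP_j. \tag{2}$$
We assume that every user has $b_{jk}\ne0$ for some $j$. The choice $b_{jk}=h_k$ gives the received-power limit of [5]. Individual power constraints, per-antenna limits and limits at separate primary receivers also have the form (2).

**Definition 2.1.** The messages are independent and uniform, and each user maps its own message to a codeword. A rate vector is achievable if there is a sequence of codes with at least those rates and vanishing average error probability, such that (2) holds for every $j$ and every tuple of codewords. The closure of the achievable set is the capacity region $\mathcal C(P)$.

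If (2) is required only in expectation, the capacity region is the familiar set $\mathcal C_{\rm av}(P)$ of vectors $R\ge0$ such that
$$R(T)\le\log\det\Big(I+\sum_{k\in T}S_ku_ku_k^\dagger\Big)\quad\text{for all } T,$$
for some powers $S_k\ge0$ with $\sum_k\|b_{jk}\|^2S_k\le P_j$ for all $j$.

**Definition 2.2.** A *layering* is a finite set of layers. Layer $l$ has an owner $k(l)$, a power $\sigma_l\ge0$ and a rate $r_l\ge0$. Write $u_l=u_{k(l)}$. The layering is *decodable* if, for every set $U$ of layers,
$$r(U)\le F(U):=\log\det\Big(I+\sum_{l\in U}\sigma_lu_lu_l^\dagger\Big). \tag{3}$$
The rate, power and *coherent amplitude* of user $k$ are
$$R_k=\sum_{k(l)=k}r_l,\qquad S_k=\sum_{k(l)=k}\sigma_l,\qquad a_k=\sum_{k(l)=k}\sqrt{\sigma_lr_l}.$$
Define
$$\bar Q_j=\sum_k\|b_{jk}\|^2S_k,\qquad N_j(a)=\max_{\Omega\succeq0,\ \mathrm{Tr}\,\Omega\le1}\ \sum_ka_k\sqrt{b_{jk}^\dagger\Omega b_{jk}}.$$
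The layering is *admissible* for $P$ if
$$\sqrt{\bar Q_j}+N_j(a)\le\sqrt{P_j}\qquad\text{for all }j. \tag{4}$$
The *layered region* $\mathcal R(P)$ is the closure of the set of rate vectors of decodable admissible layerings.

Deleting $N_j(a)$ from (4) gives back $\mathcal C_{\rm av}(P)$. The function $N_j$ is convex, homogeneous and nondecreasing in each coordinate. We will often *scale* a layering by $\lambda\in(0,1]$, meaning that all powers and rates are multiplied by $\lambda$. This preserves decodability, by concavity of $\log\det$, and multiplies $R$, $\bar Q_j$ and $a$ by $\lambda$.

Fix weights $w_1\ge\dots\ge w_K\ge0$. Let $f$, $f_{\rm av}$ and $f_{\rm lay}$ be the maxima of $\sum_kw_kR_k$ over $\mathcal C(P)$, $\mathcal C_{\rm av}(P)$ and $\mathcal R(P)$. For the constraints of [5], $f_{\rm av}$ is the weighted sum-rate studied there.

## 3 Layered Gaussian coding

The first subsection shows that every codebook can be summarized by a list of layers. The second shows that layers can be turned back into codebooks obeying the limits.

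### 3.1 From a codebook to layers

Let $X$ be a random vector with finite support $\mathcal X\subset\mathbb C^n$, and let $Z\sim\mathcal{CN}(0,I_n)$ be independent of it. Define the normalized variance and Gaussian width
$$s=\frac1n\mathbb E\|X-\mathbb EX\|^2,\qquad \omega=\frac1n\mathbb E\max_{x\in\mathcal X}\mathrm{Re}\,Z^\dagger x,$$
and the functions
$$\psi(t)=\frac1nI(X;\sqrt tX+Z),\qquad \mu(t)=\frac1n\mathbb E\big\|X-\mathbb E[X\mid\sqrt tX+Z]\big\|^2 .$$
The function $\mu$ is continuous and nonincreasing, with $\mu(0)=s$. By [8], $\psi'=\mu$.

**Proposition 3.1.** *The following statements hold.*

(a) $\int_0^\infty\mu(v^2)\,dv\le2\omega$.

(b) *For every $\varepsilon>0$, there are finitely many nonnegative pairs $(\sigma_l,r_l)$ such that*
$$\sum_l\sigma_l\le s,\qquad\sum_l\sqrt{\sigma_lr_l}\le2\omega,\qquad\sum_l\min\{r_l,\sigma_lt\}\ge\psi(t)-\varepsilon\quad\text{for all } t\ge0.$$

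(c) *For every $t\ge0$, $\ \inf_{t'\ge0}\,[\psi(t')+t\mu(t')]\le c\,\psi(t)$.*

*Proof of Proposition 3.1.* Part (a) is the area argument of [9]. For fixed $X$ and $Z$, let
$$g(v)=\max_{x\in\mathcal X}\big[2\,\mathrm{Re}\,Z^\dagger(x-X)-v\|x-X\|^2\big].$$
This function is nonnegative and piecewise linear. For $v>0$, a maximizer $\hat x_v$ minimizes $\|vX+Z-vx\|$, so it is an estimator of $X$ from $vX+Z$. Since $g'(v)=-\|\hat x_v-X\|^2$ almost everywhere,
$$n\int_0^\infty\mu(v^2)\,dv\le\mathbb E\int_0^\infty\|\hat x_v-X\|^2dv\le\mathbb Eg(0)=2n\omega.$$

For (b), choose $\Delta>0$ and an integer $L$. Set
$$\sigma_l=\mu(l\Delta)-\mu((l+1)\Delta)\ \ (1\le l<L),\qquad\sigma_L=\mu(L\Delta),\qquad r_l=l\Delta\sigma_l.$$
The step function $\tilde\mu(t)=\sum_l\sigma_l\mathbf 1\{t<l\Delta\}$ lies below $\mu$. Therefore
$$\sum_l\sigma_l\le s,\qquad\sum_l\sqrt{\sigma_lr_l}=\int_0^\infty\tilde\mu(v^2)\,dv\le2\omega .$$
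Moreover, $\sum_l\min\{r_l,\sigma_lt\}=\int_0^t\tilde\mu$, and
$$\int_0^\infty(\mu-\tilde\mu)\le\Delta s+\int_{L\Delta}^\infty\mu .$$
Since $\int_0^\infty\mu\le H(X)/n<\infty$, the right side is below $\varepsilon$ for small $\Delta$ and then large $L$.

Part (c) is trivial for $t=0$. For $t>0$,
$$\int_0^te^{t'/t}\big[\psi(t')+t\psi'(t')\big]dt'=te\,\psi(t),\qquad\int_0^te^{t'/t}dt'=t(e-1).$$
Thus a weighted average of the bracket equals $c\,\psi(t)$. ∎

**Remark 3.1.** The quantity $\min\{r,\sigma t\}$ is the information carried by a long random code of small power $\sigma$ and small rate $r$ at channel gain $t$. Part (b) therefore describes an arbitrary codebook as a stack of such codes.

### 3.2 The coding scheme and its implementation

**Scheme LGC (layered Gaussian coding).** The input is a decodable admissible layering.

1. For each layer $l$, draw $\lceil e^{nr_l}\rceil$ independent vectors $g_{l,i}\sim\mathcal{CN}(0,I_n)$.
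2. User $k$ splits its message into one index $i_l$ for each of its layers, and sends $x_k=\sum_{k(l)=k}\sqrt{\sigma_l}\,g_{l,i_l}$.
3. The BS decodes all layers jointly.

**Proposition 3.2.** $\mathcal R(P)\subseteq\mathcal C(P)$.

*Proof of Proposition 3.2.* Discard the layers of rate zero. Multiply the remaining powers by $1-\varepsilon$ and the rates by $1-2\varepsilon$. Then (4), and (3) for nonempty $U$, are strict. Regard the layers as the users of an ordinary Gaussian MAC. By the random coding theorem for that channel [15], the error probability averaged over the codebooks tends to zero.

Fix a limit $j$, and write $b_l=b_{j,k(l)}$. Let $\Phi$ be the largest value of $\sqrt{Q_j}$ over all index tuples $\mathbf i=(i_l)$. Let $V$ range over complex matrices with $n$ rows and $\|V\|_F\le1$, and put $v_l=\sqrt{\sigma_l}Vb_l$. Then
$$\Phi=\max_{V,\mathbf i}\Gamma_{V,\mathbf i},\qquad\Gamma_{V,\mathbf i}=\sum_l\mathrm{Re}\,g_{l,i_l}^Tv_l .$$
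As in Chevet's inequality, compare this process with
$$\Gamma'_{V,\mathbf i}=\sum_l\big[\mathrm{Re}\,g_l^Tv_l+\|v_l\|\gamma_{l,i_l}\big],$$
where all $g_l\sim\mathcal{CN}(0,I_n)$ and $\gamma_{l,i}\sim\mathcal N(0,\frac12)$ are independent.

Layer $l$ contributes $\frac12\|v_l-v_l'\|^2$ to the variance of $\Gamma_{V,\mathbf i}-\Gamma_{V',\mathbf i'}$ if $i_l=i_l'$, and $\frac12(\|v_l\|^2+\|v_l'\|^2)$ otherwise. In both cases its contribution to the corresponding increment of $\Gamma'$ is at least as large. The Sudakov–Fernique inequality [16] states that a centered Gaussian process with larger increment variances has a larger expected supremum. Hence $\mathbb E\Phi\le\mathbb E\max\Gamma'$.

The first terms of $\Gamma'$ contribute at most
$$\mathbb E\Big\|\sum_l\sqrt{\sigma_l}\,b_lg_l^T\Big\|_F\le\sqrt{n\bar Q_j}.$$
For the second terms, the tail bound $\Pr\{\gamma>x\}\le e^{-x^2}$, $x\ge0$, and a union bound give $\max_i\gamma_{l,i}\le\sqrt{nr_l}+\zeta_l$, where $\zeta_l\ge0$ and $\mathbb E\zeta_l\le2$. Also, $\|Vb_l\|^2=b_l^\dagger\Omega b_l$ for $\Omega=V^\dagger V$, whose trace is at most one. It follows that
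$$\mathbb E\Phi\le\sqrt n\Big(\sqrt{\bar Q_j}+N_j(a)\Big)+2\sum_l\sqrt{\sigma_l}\|b_l\|.$$

As a function of all the vectors $g_{l,i}$, $\Phi$ is Lipschitz with constant $\bar Q_j^{1/2}$. By Gaussian concentration, its variance is bounded independently of $n$. Since (4) is strict, $\Phi\le\sqrt{nP_j}$ with probability tending to one.

Consequently, some realization of the codebooks obeys all $J$ limits for all tuples and has vanishing error probability. Let $\varepsilon\to0$. ∎

**Remark 3.2.** Suppose that each user has one layer, and let $R_\Sigma=\sum_kR_k$. The Cauchy–Schwarz inequality gives
$$N_j(a)^2\le R_\Sigma\,\lambda_{\max}\Big(\sum_kS_kb_{jk}b_{jk}^\dagger\Big)\le R_\Sigma\bar Q_j. \tag{5}$$
Let $m_{\rm eff}$ be the trace of the matrix in (5) divided by its largest eigenvalue. An ordinary Gaussian code thus meets the sure limit if its average interference is below the threshold by a factor $(1+\sqrt{R_\Sigma/m_{\rm eff}})^2$.

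## 4 Optimality of layered Gaussian coding

Two lemmas are needed. The first says what a sure limit forces on arbitrary codebooks. The second assigns rates to layers. For an $m\times m$ matrix $\Theta\succ0$, put $D(\Theta)=\mathrm{Tr}\,\Theta-\log\det\Theta-m$. We use the identity
$$\log\det(I+M)=\min_{\Theta\succ0}\,[D(\Theta)+\mathrm{Tr}(\Theta M)],\qquad M\succeq0. \tag{6}$$

**Lemma 1.** *Consider a code obeying (2) for all tuples. Let $X_k$ be the random codeword of user $k$, with $s_k$, $\omega_k$ and $\psi_k$ as in Section 3.1.*

(a) *For all $j$, $\ \sum_k\|b_{jk}\|^2s_k\le P_j$ and $N_j(\omega)\le\sqrt{P_j}$.*

(b) *For every set $T$ of users and every $\Theta\succ0$,*
$$\frac1nI(X_T;Y\mid X_{T^c})\le D(\Theta)+c\sum_{k\in T}\psi_k(u_k^\dagger\Theta u_k).$$

*Proof.* See Appendix 1. ∎

**Lemma 2.** *Consider any layering $(\sigma,r)$, decodable or not. Let $L_T$ be the set of layers owned by users in $T$, and put*
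$$\rho(T)=\inf_{\Theta\succ0}\Big[D(\Theta)+\sum_{l\in L_T}\min\{r_l,\sigma_lu_l^\dagger\Theta u_l\}\Big].$$

(a) *If $R'\ge0$ and $R'(T)\le\rho(T)$ for all $T$, then $R'$ is the rate vector of a decodable layering $(\sigma,r')$ with $r'\le r$.*

(b) *If $(\sigma,r)$ is decodable with rate vector $R$, and $\beta\ge1$, then some decodable layering $(\sigma/\beta,r')$ with $r'\le r$ has a rate vector $R'$ satisfying*
$$\sum_kw_kR'_k\ge\sum_kw_kR_k-w_1m\log\beta .$$

*Proof.* See Appendix 2. ∎

**Theorem 4.1.** *For every channel (1) and every finite family of limits (2),*
$$\mathcal R(P)\subseteq\mathcal C(P)\subseteq\mathcal R(20P).$$
*Moreover, $\mathcal C(P)\subseteq4c\cdot\mathcal R(P)$, where $4c<6.33$. For all nonnegative weights with largest weight $w_1$,*
$$f_{\rm lay}\le f\le\min\{4c\,f_{\rm lay},\ f_{\rm lay}+w_1m\log20\}.$$

*Proof.* The first inclusion is Proposition 3.2. Let $R$ be achievable and let $\varepsilon>0$. By Fano's inequality, there is a code obeying the limits with
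$$R(T)\le\frac1nI(X_T;Y\mid X_{T^c})+\varepsilon\qquad\text{for all }T.$$

Apply Proposition 3.1(b) to each $X_k$, and multiply all resulting powers and rates by $c$. This gives a layering $(\sigma,r)$ with $S_k\le cs_k$ and $a_k\le2c\omega_k$, such that
$$c\,\psi_k(t)\le\sum_{k(l)=k}\min\{r_l,\sigma_lt\}+c\varepsilon\qquad\text{for all }t\ge0.$$
The layers depend on neither $T$ nor $\Theta$. Lemma 1(b) therefore yields $R(T)\le\rho(T)+\varepsilon'$ for all $T$, where $\varepsilon'=(1+cK)\varepsilon$.

Put $R_k'=\max\{R_k-\varepsilon',0\}$. The function $\rho$ is nonnegative and nondecreasing. Applying the last bound to $\{k\in T:R'_k>0\}$ gives $R'(T)\le\rho(T)$ for all $T$. By Lemma 2(a), the layer rates can be lowered to give a decodable layering with rate vector $R'$. Lowering rates does not increase $a$, so Lemma 1(a) gives
$$\bar Q_j\le cP_j,\qquad N_j(a)\le2c\sqrt{P_j}\qquad\text{for all }j. \tag{7}$$

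Since $(\sqrt c+2c)^2<19.6$, this layering is admissible for $20P$. Scaling it by $1/(4c)$ gives a decodable layering with rate vector $R'/(4c)$ and
$$\bar Q_j\le P_j/4,\qquad N_j(a)\le\sqrt{P_j}/2\qquad\text{for all }j, \tag{8}$$
which is admissible for $P$. Letting $\varepsilon\to0$ proves both outer inclusions.

Finally, apply Lemma 2(b) with $\beta=20$ to a decodable layering admissible for $20P$. Both terms on the left of (4) shrink by a factor of at least $\sqrt{20}$. The result is admissible for $P$, which proves the additive bound. ∎

## 5 Examples and complexity analysis

### 5.1 The price of a sure limit

**Theorem 5.1.** *Let all weights equal one. Then $f\le f_{\rm av}\le7\sqrt m\,f$ for every channel and every family of limits. Conversely, for each $K$ there is a channel with $m=K+1$, white noise, unit individual power limits and one received-power limit, for which*
$$f_{\rm av}\ge K\log2,\qquad f\le2\sqrt{2K}+\log(1+K).$$

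*Proof.* A sure limit implies the average limit, so $f\le f_{\rm av}$.

Take an optimal point of $\mathcal C_{\rm av}(P)$, with one layer per user. Apply Lemma 2(b) with $\beta=\max\{1,f_{\rm av}/m\}$. Since $m\log\beta\le f_{\rm av}/e$, the new sum-rate $R_\Sigma$ lies between $f_{\rm av}/c$ and $\beta m$. Also $\bar Q_j\le P_j/\beta$, so (5) gives $N_j(a)\le\sqrt{mP_j}$. Scaling by $1/(4\sqrt m)$ makes the layering admissible. Hence $f\ge f_{\rm av}/(4c\sqrt m)$.

For the example, number the antennas $0,\dots,K$. Let $h_k=e_0+e_k$ and $C_0=I$, and let the received-power threshold be $2K$. Unit powers are feasible on average, and the antennas $1,\dots,K$ alone give $f_{\rm av}\ge K\log2$.

For a code obeying the sure limits, Lemma 1(a) with $\Omega=e_0e_0^\dagger$ gives $\sum_k\omega_k\le\sqrt{2K}$. Since $\mu_k(v^2)$ is nonincreasing in $v$, Chebyshev's integral inequality and Proposition 3.1(a) give
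$$\psi_k(1)=\int_0^12v\,\mu_k(v^2)\,dv\le\int_0^1\mu_k(v^2)\,dv\le2\omega_k .$$
The antenna outputs are conditionally independent given the inputs, so their mutual informations with the inputs add up to an upper bound:
$$\frac1nI(X_1,\dots,X_K;Y)\le\log(1+K)+\sum_k\psi_k(1).$$
Fano's inequality completes the proof. ∎

**Table 1. Bounds for the example of Theorem 5.1, in nats**

| $K$ | $f_{\rm av}$ is at least | $f$ is at most |
|---|---|---|
| 100 | 69 | 33 |
| 1,000 | 693 | 97 |
| 10,000 | 6,931 | 293 |

### 5.2 What can be computed

**Proposition 5.1.** *For every $\varepsilon>0$, there is an explicit finite-dimensional convex program whose value $f_\varepsilon$ satisfies*
$$f_\varepsilon\le f\le4c\,[(1+\varepsilon)f_\varepsilon+w_1\varepsilon].$$

*Proof of Proposition 5.1.* Let $\bar S_k=\min_jP_j/\|b_{jk}\|^2$, which bounds the power of user $k$. Give user $k$ one layer for each slope
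$$\nu=\|u_k\|^2(1+\varepsilon)^{-i},\qquad i=0,1,\dots,$$
stopping at the first $\nu$ with $\nu\bar S_k\le\varepsilon/K$. The variables are the powers $\sigma_l\ge0$, and the rates are $r_l=\nu_l\sigma_l$. Maximize $\sum_kw_kR_k$ subject to (3) and (8). Both $r_l$ and $\sqrt{\sigma_lr_l}=\sqrt{\nu_l}\,\sigma_l$ are linear in $\sigma_l$, so the program is convex. Proposition 3.2 gives $f_\varepsilon\le f$.

The proof of Theorem 4.1 gives decodable layerings satisfying (8) whose weighted rates approach $f/(4c)$. By (3), each of their layers has $r_l\le\|u_l\|^2\sigma_l$. Discard the layers whose slopes lie below the grid, losing at most $w_1\varepsilon$. Lower the other rates to the grid, losing at most a factor $1+\varepsilon$. Merging layers with the same owner and slope gives a feasible point. ∎

We now show that the constant factor cannot be brought arbitrarily close to one. Let $\mathcal G$ be a finite loopless graph with a rational probability distribution on its edges. A *quantum coloring* assigns to each vertex $v$ three orthogonal projections $\Pi_{v1},\Pi_{v2},\Pi_{v3}$ on $\mathbb C^d$ that sum to $I$. Define
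$$\kappa(\mathcal G)=\inf\ \mathbb E_{\{u,v\}}\sum_{\alpha=1}^3\tau(\Pi_{u\alpha}\Pi_{v\alpha}),$$
where the infimum is over all $d$ and all quantum colorings. We use the following result of Culf and Mastel ([13], Theorem 4.14 and its corollary for the assignment algebra, proved for coloring in Section 8).

*There are an absolute constant $\kappa_0>0$ and a computable map from Turing machines to such graphs, with $\kappa(\mathcal G)=0$ if the machine halts and $\kappa(\mathcal G)\ge\kappa_0$ otherwise.*

We may assume that $\mathcal G$ is a $q^2$-regular multigraph, for an integer $q$, with the uniform distribution on edges. To see this, let $p_{uv}$ be the edge probabilities and put $\pi_v=\sum_up_{uv}$. Discard vertices with $\pi_v=0$. Replace $v$ by $n_v=N\pi_v$ copies, and join each copy of $u$ to each copy of $v$ by $Nq^2p_{uv}/(n_un_v)$ edges. Here $N$ and then $q$ are chosen to make these numbers integers. Every degree is $q^2$. The value of $\kappa$ is unchanged: in one direction copy the projections, and in the other choose one random copy of each vertex.

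Let $\mathcal V$ be the vertex set. The channel of $\mathcal G$ is built as follows.

1. There is one SU for each pair $(v,\alpha)$, with individual power limit one.
2. There is one antenna for each vertex $v$. It receives the three users $(v,\alpha)$ with gain one, in unit noise.
3. There is one antenna for each edge $\{u,v\}$ and color $\alpha$. It receives $(u,\alpha)$ and $(v,\alpha)$ with gain $1/q$, together with unit noise and its own PU of power $\Lambda$.
4. The received power of the SUs has the sure limit $2|\mathcal V|$.

The Gram matrix $G_{kk'}=h_k^\dagger h_{k'}$ is real and nonnegative, with diagonal entries 2. Its off-diagonal entries are 1 for two colors at the same vertex, and $1/q^2$ per joining edge for equal colors at adjacent vertices. In each row, the off-diagonal entries sum to 3. Let $Y_v$ be the output of antenna $v$, and let $X_v=(X_{v1},X_{v2},X_{v3})$.

**Lemma 3.** *Let $0<\delta<1$. If a code obeys the received-power limit surely and*
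$$\sum_vI(X_v;Y_v)\ge n|\mathcal V|(\log2-\delta),$$
*then $\kappa(\mathcal G)\le C\delta^{1/16}$, where $C$ is an absolute constant.*

*Proof.* See Appendix 3. ∎

**Theorem 5.2.** *There are absolute constants $\delta_0>0$ and $\Lambda\in\mathbb N$ such that the sum capacity of the channel above satisfies*
$$f\ge|\mathcal V|\log2\ \ \text{if }\kappa(\mathcal G)=0,\qquad f\le|\mathcal V|(\log2-\delta_0)\ \ \text{if }\kappa(\mathcal G)\ge\kappa_0.$$
*Consequently, for an absolute $\varepsilon_0>0$, no algorithm approximates within a factor $1+\varepsilon_0$ the sum capacity of every rational channel (1) with individual power limits and one sure received-power limit.*

*Proof.* Choose $\delta\in(0,1)$ with $C\delta^{1/16}<\kappa_0$. Put $\delta_0=\delta/3$, and choose an integer $\Lambda\ge6/\delta$.

Suppose that $f>|\mathcal V|(\log2-\delta_0)$. By Fano's inequality, some code obeying the limits has total mutual information at least $n|\mathcal V|(\log2-2\delta/3)$. The edge antennas together contribute at most $2n|\mathcal V|/(1+\Lambda)\le n|\mathcal V|\delta/3$. The pairs $(X_v,Y_v)$ are independent, so the hypothesis of Lemma 3 holds. Hence $\kappa(\mathcal G)<\kappa_0$.

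Now suppose that $\kappa(\mathcal G)=0$, and fix a small $\gamma>0$. Put $B_{v\alpha}=\sum_{u\sim v}\Pi_{u\alpha}$, and choose a quantum coloring with $\tau(\Pi_{v\alpha}B_{v\alpha})\le\gamma^3$ for all $v$ and $\alpha$. Compress $B_{v\alpha}$ to the range of $\Pi_{v\alpha}$. Let $U_{v\alpha}$ be the span of the eigenvectors of this compression with eigenvalue at most $\gamma^2$. Then
$$\dim U_{v\alpha}\ge\mathrm{rank}\,\Pi_{v\alpha}-\gamma d.$$

Take $n=d\ell$ with $\ell\to\infty$. Let user $(v,\alpha)$ use a capacity-achieving single-user code in $U_{v\alpha}^{\oplus\ell}$, with power at most $2/(2+\gamma)$ per dimension for every codeword. Codewords of different users at the same vertex are orthogonal. At adjacent vertices, all codewords satisfy
$$|x_{u\alpha}^\dagger x_{v\alpha}|\le\gamma\|x_{u\alpha}\|\|x_{v\alpha}\|.$$
Thus every tuple has received energy at most $(2+\gamma)\sum_k\|x_k\|^2\le2n|\mathcal V|$. The individual limits also hold.

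The BS decodes each user by projecting the output of its vertex antenna onto that user's subspace. This gives
$$f\ge|\mathcal V|(1-3\gamma)\log\Big(1+\frac2{2+\gamma}\Big).$$
Let $\gamma\to0$. A sufficiently accurate approximation algorithm would distinguish the two cases and so decide the halting problem. ∎

## 6 Conclusion

Under sure interference limits, the capacity region of the SIMO-MAC is described within about 13 dB by the usual Gaussian region, applied to layers, with one additional term in each limit. This term can reduce the sum capacity by a factor of order $\sqrt m$. A constant-factor approximation is given by a convex program, while arbitrarily accurate approximation is impossible over the whole class of channels.

The constant 20 is not claimed to be optimal. Multi-antenna users and fading are not covered. Neither is the intermediate requirement that a limit may be violated with exponentially small probability.

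## Appendix 1

### Proof of Lemma 1

(a) Independence of the codewords gives
$$nP_j\ge\mathbb EQ_j(X_1,\dots,X_K)\ge n\sum_k\|b_{jk}\|^2s_k .$$

Fix $\Omega\succeq0$ with $\mathrm{Tr}\,\Omega\le1$. Let $\Xi=\Xi_0\Omega^{1/2}$, where $\Xi_0$ has $n$ rows and independent $\mathcal{CN}(0,1)$ entries. For every tuple of codewords, (2) and the Cauchy–Schwarz inequality give
$$\sum_k\mathrm{Re}\,x_k^T\Xi b_{jk}\le\|\Xi\|_F\sqrt{nP_j}.$$
Since all tuples are allowed, each term on the left can be maximized separately. The vector $\Xi b_{jk}$ has law $\mathcal{CN}(0,(b_{jk}^\dagger\Omega b_{jk})I_n)$, and $\mathbb E\|\Xi\|_F\le\sqrt n$. Taking expectations yields
$$n\sum_k\omega_k\sqrt{b_{jk}^\dagger\Omega b_{jk}}\le n\sqrt{P_j}.$$
Maximize over $\Omega$.

(b) Subtract the known codewords $X_{T^c}$ and whiten the noise. Call the result $\tilde Y$. Choose numbers $t_k'\ge0$, and let $W_k=\sqrt{t_k'}X_k+Z_k$ with independent $Z_k\sim\mathcal{CN}(0,I_n)$. Then
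$$I(X_T;\tilde Y)\le I(X_T;W_T)+I(X_T;\tilde Y\mid W_T). \tag{9}$$
The first term equals $n\sum_{k\in T}\psi_k(t_k')$.

For the second term, subtract $\sum_{k\in T}u_k\mathbb E[X_k\mid W_k]^T$ from $\tilde Y$. The estimation errors of different users are independent and centered. The columns of the remainder therefore have average covariance $I+\sum_{k\in T}\mu_k(t_k')u_ku_k^\dagger$. By the Gaussian maximum-entropy bound and concavity, the second term is at most $n$ times the log-determinant of this matrix.

Put $t_k=u_k^\dagger\Theta u_k$. By (6),
$$\frac1nI(X_T;\tilde Y)\le D(\Theta)+\sum_{k\in T}\big[\psi_k(t_k')+t_k\mu_k(t_k')\big].$$
Take the infimum over each $t_k'$, and apply Proposition 3.1(c). ∎

## Appendix 2

### Proof of Lemma 2

Choose one of the two terms in each minimum defining $\rho$, and then use (6). This gives
$$\rho(T)=\min_{U\subseteq L_T}\,[F(U)+r(L_T\setminus U)]. \tag{10}$$
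The function $F$ is nondecreasing and submodular, with $F(\emptyset)=0$. Consider the vectors $r'$ supported on $L_T$ that satisfy $0\le r'\le r$ and the inequalities (3). Edmonds' theorem [17] states that every maximal such vector has coordinate sum (10).

Choose a maximal vector on $L_{\{1\}}$, extend it to a maximal vector on $L_{\{1,2\}}$, and continue. An extension cannot increase earlier coordinates, since they were already maximal. The resulting rate vector $R^\circ$ satisfies $R^\circ(\{1,\dots,i\})=\rho(\{1,\dots,i\})$ for every $i$. With $w_{K+1}=0$,
$$\sum_kw_kR_k^\circ=\sum_i(w_i-w_{i+1})\,\rho(\{1,\dots,i\}). \tag{11}$$

(a) The rate vectors of decodable layerings $(\sigma,r')$ with $r'\le r$ form a compact convex set. This set is closed under decreasing coordinates within the nonnegative orthant. For every nonnegative weight vector, renumber the users and apply (11). This gives a point of the set whose weighted sum is at least that of $R'$. By separation, $R'$ belongs to the set.

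(b) Dividing the powers by $\beta$ lowers each $F(U)$ by at most $m\log\beta$. By (3) and (10), the new function $\rho$ satisfies $\rho(T)\ge R(T)-m\log\beta$. Apply (11). ∎

## Appendix 3

### Proof of Lemma 3

All implied constants are absolute. Identify $\mathbb C^n$ with $\mathbb R^d$, $d=2n$, by $x\mapsto\sqrt2(\mathrm{Re}\,x,\mathrm{Im}\,x)$. The noise at each vertex antenna becomes $\mathcal N(0,I_d)$, and the limit becomes
$$\sum_{k,k'}G_{kk'}\langle x_k,x_{k'}\rangle\le2|\mathcal V|d. \tag{12}$$
Write $\mathbb E_v$ for the average over vertices, and put $s_v=\sum_\alpha s_{v\alpha}$.

Lemma 1(a) gives $\mathbb E_vs_v\le1$. The hypothesis and $I(X_v;Y_v)\le n\log(1+s_v)$ give
$$\log2-\delta\le\log2+\tfrac12(\mathbb E_vs_v-1).$$
Thus $1-2\delta\le\mathbb E_vs_v\le1$.

Put $t=\delta^{1/4}$ and $W_k=\sqrt tX_k+Z_k$, where $Z_k\sim\mathcal N(0,I_d)$ is independent of the codewords. Define
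$$\hat X_k=\mathbb E[X_k\mid W_k],\qquad M_k=\mathbb E(X_k-\hat X_k)(X_k-\hat X_k)^T,\qquad M_v=\sum_\alpha M_{v\alpha}.$$
Then $M_k\succeq0$ and $\tau(M_k)\le s_k$. We show that these matrices are close to a quantum coloring.

**Step 1: $M_v$ is close to $I$.** Apply the argument of (9) at vertex $v$, with independent $Z_k$, keeping the full error covariance. It gives
$$\frac1nI(X_v;Y_v)\le ts_v+\tau\log(I+M_v).$$
Let $\chi(x)=\log2+\frac{x-1}2-\log(1+x)$. The hypothesis and $\mathbb E_v\tau(M_v)\le1$ imply
$$\mathbb E_v\tau(\chi(M_v))\le\delta+t\le2\delta^{1/4}.$$
For $x\ge0$ and $y=|x-1|/2$, we have
$$\chi(x)\ge y-\log(1+y)\ge\frac{y^2}{2(1+y)}.$$
The last function is convex and increasing in $y$. Jensen's inequality yields
$$\mathbb E_v\tau|M_v-I|=O(\delta^{1/8}). \tag{13}$$

**Step 2: conflicting matrices are almost orthogonal.** Put $\theta=\sqrt\delta$. Now take the noises to be correlated:
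$$Z_k=\sqrt\theta\,Z_0+\sqrt{1-\theta}\,Z_k',$$
where $Z_0$ and all $Z_k'$ are independent standard Gaussian vectors. This does not change any $M_k$. Using independent randomness for each $k$, draw $\tilde X_k$ from the conditional law of $X_k$ given $W_k$.

Each $\tilde X_k$ has the law of $X_k$. Hence $(\tilde X_k)_k$ is a tuple of codewords and obeys (12). Its components are conditionally independent given $(Z_k)_k$, and the conditional law of $\tilde X_k$ depends only on $Z_k$.

Let $\phi_k(Z_k)=\mathbb E[\tilde X_k\mid Z_k]-\mathbb EX_k$. It is centered, and $\mathbb E\|\phi_k(Z_k)\|^2\le ds_k$. Its linear Hermite coefficient is
$$\mathbb E[\phi_k(Z_k)Z_k^T]=\mathbb E[(\hat X_k-X_k)Z_k^T]=\mathbb E[(\hat X_k-X_k)(W_k-\sqrt tX_k)^T]=\sqrt t\,M_k .$$
For $k\ne k'$, the vectors $Z_k$ and $Z_{k'}$ have correlation $\theta$. The Hermite components of degree $i$ therefore contribute with factor $\theta^i$, and
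$$\frac1d\mathbb E\langle\phi_k(Z_k),\phi_{k'}(Z_{k'})\rangle\ge\theta t\,\tau(M_kM_{k'})-\theta^2\,\frac{s_k+s_{k'}}2 .$$

Take expectations in (12). Centering the codewords can only decrease the expected left side, since $G\succeq0$. The off-diagonal entries of $G$ are nonnegative with row sums 3, so
$$2|\mathcal V|\ge(2-3\theta^2)\sum_ks_k+\theta t\sum_{k\ne k'}G_{kk'}\tau(M_kM_{k'}).$$
Use $1-2\delta\le\mathbb E_vs_v\le1$, and note that there are $q^2|\mathcal V|/2$ edges. This gives
$$\mathbb E_v\sum_{\alpha\ne\alpha'}\tau(M_{v\alpha}M_{v\alpha'})+\mathbb E_{\{u,v\}}\sum_\alpha\tau(M_{u\alpha}M_{v\alpha})\le\frac{4\delta+3\theta^2}{\theta t}=7\delta^{1/4}. \tag{14}$$
Every term on the left is nonnegative.

**Step 3: rounding to projections.** This type of rounding is standard; see, for example, [18]. Fix $v$, omit it from the subscripts, and put
$$\eta=\tau\Big|\sum_\alpha M_\alpha-I\Big|+\sum_{\alpha\ne\alpha'}\tau(M_\alpha M_{\alpha'}).$$
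Let $A_\alpha$ be obtained from $M_\alpha$ by truncating its eigenvalues at one. Since $M_\alpha\preceq\sum_{\alpha'}M_{\alpha'}$, eigenvalue monotonicity gives $\tau(M_\alpha-A_\alpha)\le\eta$. Hence $\tau|\sum_\alpha A_\alpha-I|\le4\eta$, and
$$\tau(A_\alpha-A_\alpha^2)=\tau\Big(A_\alpha\Big(I-\sum_{\alpha'}A_{\alpha'}\Big)\Big)+\sum_{\alpha'\ne\alpha}\tau(A_\alpha A_{\alpha'})\le5\eta .$$

For a symmetric matrix $B$, let $[B]$ be its spectral projection for the interval $[\frac12,\infty)$. It is a nearest orthogonal projection to $B$ in $\|\cdot\|_2$. Since $\min\{x,1-x\}^2\le x(1-x)$ on $[0,1]$, we have $\|A_\alpha-[A_\alpha]\|_2^2\le5\eta$. Set
$$\Pi_1=[A_1],\qquad B=(I-\Pi_1)A_2(I-\Pi_1),\qquad\Pi_2=[B],\qquad\Pi_3=I-\Pi_1-\Pi_2 .$$
These are three orthogonal projections summing to $I$.

Because $\Pi_1\preceq2A_1$, we have $\|\Pi_1A_2\|_2^2\le2\tau(A_1A_2)\le2\eta$. Thus $\|B-A_2\|_2=O(\sqrt\eta)$. The nearest-projection property gives
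$$\|\Pi_2-B\|_2\le\|[A_2]-B\|_2=O(\sqrt\eta).$$
Finally, $\|\sum_\alpha A_\alpha-I\|_2^2\le8\eta$. It follows that $\|\Pi_\alpha-A_\alpha\|_2=O(\sqrt\eta)$ for all three colors.

Restore the vertex subscripts. For each edge, $0\preceq A_k\preceq M_k$ and $A_k\preceq I$ give
$$\tau(\Pi_{u\alpha}\Pi_{v\alpha})\le\tau(M_{u\alpha}M_{v\alpha})+O(\sqrt{\eta_u}+\sqrt{\eta_v}).$$
By (13) and (14), $\mathbb E_v\eta_v=O(\delta^{1/8})$. Average over the edges, using regularity, (14) and Jensen's inequality. This gives $\kappa(\mathcal G)=O(\delta^{1/16})$. ∎
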